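# Least squares stabilizes phases but not amplitudes: The neural engineering framework on rings and tori with Gaussian encoders

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Recurrent networks are often built by fixing the tuning curves and finding the connectivity by least squares. This makes the desired trajectories solutions of the network, but need not make them attracting. We study their local stability for static or uniformly rotating variables on a torus of any dimension, represented by any finite set of Fourier features. The population is infinite and has Gaussian encoders. The nonlinearity is any mildly regular, nondecreasing function whose odd part is not a polynomial.

For static variables, we prove that least squares always restores the relative phases of the features, so that only their amplitudes can be unstable. Normalizing each amplitude then gives stability for every spectrum, tuning width and speed. Under a further condition on the nonlinearity, so does adding one constant feature per amplitude.

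A single global normalization suffices for sufficiently narrow threshold-linear tuning, which is otherwise unstable for every spectrum. It also suffices, for all the nonlinearities above, for static variables of dimension at most three with a binomial spectrum of any rank. It fails for static codes with many grid modules whenever the nonlinearity has a quadratic Hermite component. For these codes the number of constant features needed grows linearly with the rank.

## 2 Introduction

A common way to model low-dimensional activity is to prescribe how each neuron depends on a few features, and then obtain the connectivity by linear regression. The neural engineering framework (NEF) is the standard version of this procedure [2]. The regression sees only states on the target manifold. Whether nearby states return to it depends on how the solution extrapolates, which is not part of the objective.

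Barak and Romani [1] solved this problem for the ring model [3]. With threshold-linear neurons and cosine inputs, the minimum-norm decoder gives a stable ring only if each neuron is active on more than half of it. One additional constant feature supplies the missing inhibition. They suggested that such limitations are more general, and noted that their remedy depended on knowing the phase diagram in advance.

Their example has one direction transverse to the manifold. Heterogeneous tuning curves contain many Fourier components, and so have many such directions. Which of them can be unstable, and is there a remedy that always works?

The stability of least-squares networks has been analyzed for isolated fixed points [4,5], for many random patterns [6], and by mean-field theory for heterogeneous rings [7]. Closest to our setting, Clark, Abbott and Sompolinsky [8] combined Gaussian-process inputs with minimum-norm weights to model head-direction cells. They showed that the large network reduces to a classical ring model, and the reduction in Section 4 is essentially theirs. Stability can also be imposed by adding constraints on the Jacobian to the regression [9]. We know of no earlier theorem on what the plain regression guarantees across spectra and nonlinearities.

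Here we prove such a theorem for infinite populations with Gaussian encoders, under the assumptions of Section 3. An exact identity shows that the phase directions of a static variable need no help (Theorem 1). This leads to a general remedy (Theorem 2). We then show that the instability of narrow threshold-linear tuning occurs for every spectrum (Theorem 3), and give cases where one global feedback does and does not suffice (Theorems 3–5).

Several tools are borrowed. Our identity has the form of a linearized Boltzmann operator, whose kernel consists of collision invariants [10]. Two-particle conditional expectations are used as in the Kac model [11], and are diagonalized by orthogonal polynomials as in [12]. Positivity in Fourier space has a related role in the stability of solitary waves [13].

## 3 General framework

Following [1], the network has encoders $\phi\in\mathbb R^{N\times d}$, a decoder $W$, and dynamics
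$$\dot r=-r+f(Jr),\qquad J=\phi AW .$$
The variable $y=AWr$ obeys
$$\dot y=-y+AF(y),\qquad F(y)=Wf(\phi y). \tag{1}$$
The target dynamics $\dot y=-y+Ay$ hold wherever $F(y)=y$. The rates are a low-pass filtered version of $f(\phi y)$, so it is enough to study Equation 1.

**The target.** Let $S=-S\subset\mathbb Z^k$ be a set of $d$ frequencies spanning $\mathbb R^k$. The *spectrum* is a probability $p$ on $S$ with $p(q)=p(-q)>0$. Feature vectors are $y\in\mathbb C^S$ with $y_{-q}=\overline{y_q}$, which form a Euclidean space of real dimension $d$. The target manifold $\mathcal M$ consists of the points
$$x_q(\psi)=\sqrt{p(q)}\,e^{iq\cdot\psi},\qquad \psi\in(\mathbb R/2\pi\mathbb Z)^k .$$
We take $(Ay)_q=(1+iq\cdot v)y_q$, which gives $\dot\psi=v$. A static variable has $v=0$. Every nonconstant trajectory of a linear system that is bounded for all real times has this form in suitable coordinates.

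**The neurons.** The encoders are independent standard Gaussian vectors, and $N\to\infty$. From now on $\phi$ denotes one such vector and $E$ the population average. The input $\phi\cdot x(\psi)$ is a stationary Gaussian process with covariance
$$C(\psi)=\sum_q p(q)e^{iq\cdot\psi}.$$
For $S=\{\pm1\}$ this is the ring of [1] with random gains. Appendix D treats finite $N$.

Throughout, we assume:

> **(F)** The function $f$ is nondecreasing and locally absolutely continuous, $\int f'(z)^2e^{-\epsilon z^2}dz<\infty$ for every $\epsilon>0$, and $f(z)-f(-z)$ is not a polynomial.

This covers $[z+I_e]_+$ with $I_e\ne0$, the usual sigmoids with any gain and bias, and exponentials.

**Stability.** In the frame rotating with the target, Equation 1 becomes $\dot y=A(F(y)-y)$, because the map $F$ found below commutes with shifts of $\psi$. Every point of $\mathcal M$ is then a fixed point, and the shifts contribute $k$ zero eigenvalues to its Jacobian.

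We call the network *stable* if all remaining eigenvalues have negative real part, and *unstable* if one has positive real part. For a $C^1$ vector field, stability implies that nearby solutions converge exponentially to a point of $\mathcal M$ [14], that is, to a target trajectory.

## 4 The decoder and its linearization

Let $Z,Z'$ be standard Gaussians with correlation $\rho$. The Hermite expansion of $f$ gives
$$\kappa(\rho)=\operatorname{Cov}(f(Z),f(Z'))=\sum_{n\ge1}c_n\rho^n,\qquad c_n\ge0 .$$
By (F), $c_1>0$, $\sum nc_n<\infty$, and $c_n>0$ for infinitely many odd $n$. Also $\kappa'(\rho)=E[f'(Z)f'(Z')]\ge0$.

Integrals over $\psi$ are normalized to total mass one, and $p^{*n}$ is the $n$-fold convolution. For $q\in S$ define
$$\hat\kappa(q)=\int\kappa(C(\psi))e^{iq\cdot\psi}d\psi=\sum_n c_n\,p^{*n}(q)>0 .$$
The decoder is
$$W_q(\phi)=\frac1{\hat\kappa(q)}\int x_q(\psi)\big[f(\phi\cdot x(\psi))-Ef(Z)\big]d\psi,\qquad F(y)=E[W(\phi)f(\phi\cdot y)]. \tag{2}$$

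Substitution shows that $F$ is the identity on $\mathcal M$. For $q\ne0$, $W_q$ lies in the closed span of the tuning curves, so it is the exact decoder of minimum norm. If $0\in S$, then $W_0$ has minimum norm among exact decoders with zero mean. The connectivity thus has no uniform component, matching $J_0=0$ in [1].

Approximating $f'$ by continuous functions shows that $y\mapsto f(\phi\cdot y)$ is $C^1$ into $L^2$ for $y\neq0$. Hence $F$ is $C^1$ near $\mathcal M$.

We write a perturbation of $x(0)$ as
$$\delta y_q=\sqrt{p(q)}\,g(q),\qquad g=a+i\gamma .$$
The even real function $a$ changes the *amplitudes*, and the odd real function $\gamma$ changes the *phases*. A shift along $\mathcal M$ is $\gamma(q)=q\cdot\zeta$. The change in $|y|$ is $E_pg=\sum_qp(q)g(q)$.

On the unit sphere, the covariance of $f(\phi\cdot y)$ and $f(\phi\cdot x(\psi))$ is $\kappa(y\cdot x(\psi))$. For $E_pg=0$, the derivative of $F$ is therefore given by the operator
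$$Tg(q)=\frac1{\hat\kappa(q)}\int\kappa'(C)\,G\,e^{iq\cdot\psi}d\psi=\frac1{\hat\kappa(q)}\sum_n nc_n\big[(pg)*p^{*(n-1)}\big](q), \tag{3}$$
where $G(\psi)=\delta y\cdot x(\psi)=\sum_qp(q)g(q)e^{-iq\cdot\psi}$. The derivative in the radial direction $g=1$ is the real even function
$$\ell(q)=\frac1{\hat\kappa(q)}\int\operatorname{Cov}(Zf'(Z),f(Z'))\Big|_{\rho=C(\psi)}e^{iq\cdot\psi}d\psi .$$
The linearized network is
$$\dot g=A(Lg-g),\qquad Lg=T(g-E_pg)+(E_pg)\,\ell . \tag{4}$$
The operator $L$ maps amplitudes to amplitudes and phases to phases.

## 5 Stability of the phases

**Theorem 1.** *Let $p$ be any spectrum, let $f$ satisfy (F), and let $v=0$. On phase perturbations the Jacobian is diagonalizable, with eigenvalues in $[-1,0]$. Its kernel there consists exactly of the $k$ shifts.*

The proof reads Equation 3 as a statement about collisions between frequencies. Draw $q_0,\dots,q_n$ independently from $p$, and condition on $q_0+\dots+q_n=0$. We consider only those $n\ge1$ for which this event is possible, and write $E_n$ for the conditional expectation. The $q_j$ are exchangeable, with common law $\pi_n\propto p\,p^{*n}$.

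Choose weights $\omega_n\propto c_np^{*(n+1)}(0)$ with sum one. Then
$$\pi=\sum_n\omega_n\pi_n\ \propto\ p\,\hat\kappa .$$
We use the inner product $\langle g,g'\rangle=\operatorname{Re}\sum_q\pi(q)\overline{g(q)}g'(q)$. For real functions $u,w$ on $S$, the second form of Equation 3 gives
$$\langle u,Tw\rangle=\sum_n n\,\omega_n\,E_n[u(-q_0)w(q_1)]. \tag{5}$$
The first form shows that $T$ is self-adjoint and that
$$\langle g,Tg\rangle=\frac{\int\kappa'(C)|G|^2}{\int C\kappa(C)}\ \ge0. \tag{6}$$

For odd $\gamma$, Equation 5 and exchangeability give
$$\langle\gamma,(1-T)\gamma\rangle=\sum_n\omega_nE_n\big[\gamma(q_0)^2+n\gamma(q_0)\gamma(q_1)\big]=\sum_n\frac{\omega_n}{n+1}E_n\Big[\Big(\sum_{j=0}^n\gamma(q_j)\Big)^2\Big]. \tag{7}$$
Thus $0\le T\le1$ on phases, where the Jacobian is $T-1$.

Suppose that the right side of Equation 7 vanishes. Take any list of frequencies in $S$ with sum zero. Write it twice, and append pairs $(q,-q)$ until its length is $n+1$ for an odd $n$ with $c_n>0$. The new list has positive probability, so $\gamma$ sums to zero on it, and hence on the original list.

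It follows that $\gamma$ extends to a homomorphism on the lattice generated by $S$, so $\gamma(q)=q\cdot\zeta$. Conversely, every such $\gamma$ makes Equation 7 vanish. ∎

## 6 Stabilizing the amplitudes

We consider three ways to control the amplitudes. None changes the decoder $W$, the tuning curves or the target trajectories.

- **Global normalization** replaces the input $\phi\cdot y$ by $\phi\cdot y/|y|$. This divides the recurrent input by its root mean square over the population, a form of divisive normalization [15].
- **Normalization by frequency** replaces each $y_q$ in the input by $\sqrt{p(q)}\,y_q/|y_q|$.
- **Constant features** replace the input by $\phi\cdot y+\chi(\phi)\cdot b$, where $b=E[\xi(\phi)r]-b_0$. The weights $\chi$ and $\xi$ are *untuned*, meaning unchanged when the neuron's input profile is shifted or reflected. The constant $b_0$ makes $b$ vanish on target trajectories.

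The last construction is modeled on Appendix C of [1]. It keeps the usual rate equation, adding only a low-rank term to $J$ and a constant external input.

**Theorem 2.** *Let $p$ and $v$ be arbitrary, and let $f$ satisfy (F).*

*(a) With normalization by frequency the network is stable. The decay rates have a positive lower bound that does not depend on $v$.*

*(b) Suppose also that $f$ is locally Lipschitz and $C^1$ except at finitely many points, and that $f'$ is not an even function. Then there are $\lceil d/2\rceil$ constant features that make the network stable without normalization.*

For (a), the derivative of the normalization sends $a+i\gamma$ to $i\gamma$. The linearized dynamics are
$$\dot g=-AHg,\qquad H(a+i\gamma)=a+i(1-T)\gamma . \tag{8}$$
By Theorem 1, $H$ is self-adjoint and nonnegative, and its kernel consists of the shifts. Let $\nu$ be its smallest positive eigenvalue. Since $A-1$ is skew-adjoint,
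$$\frac d{dt}\langle g,Hg\rangle=-2\langle Hg,Hg\rangle\le-2\nu\langle g,Hg\rangle .$$
Perturbations therefore decay at rate at least $\nu$, modulo shifts. Appendix A proves (b) by reproducing Equation 8 with fast constant features. ∎

For the ring, $d=2$, and part (b) requires one constant feature, as in [1]. We next ask when a single feedback is enough at higher rank.

## 7 Narrow tuning curves

**Theorem 3.** *Fix any $p$ and $v$, and let $f(z)=[z-\theta]_+$. For all sufficiently large $\theta$:*

*(a) The unmodified network is unstable, with growth rate at least $c\,\theta^2$, where $c>0$ does not depend on $\theta$.*

*(b) With global normalization it is stable, and all nonzero eigenvalues have real part $-1+O(\theta^{-1/4})$.*

Let $V$ be the span of the shifts and the radial direction $g=1$. Let $V^\perp$ be its orthogonal complement for the weights $p$. Appendix B shows that
$$\min_q\ell(q)\ge c'\theta^2,\qquad Tg=\text{real constant}+O(\theta^{-1/4})\quad\text{for unit }g\in V^\perp, \tag{9}$$
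with $c'>0$.

With global normalization, the Jacobian is $g\mapsto A[T(g-E_pg)-g]$. It annihilates the shifts and sends $1$ to $-1-iq\cdot v$. Hence $V$ is invariant and carries $k$ zero eigenvalues and the eigenvalue $-1$.

By Equation 9, the induced map on the quotient is the compression of $-A$ to $V^\perp$, up to $O(\theta^{-1/4})$. This compression is $-1$ plus a skew-adjoint operator, which proves (b).

Removing the normalization adds the rank-one map $g\mapsto(E_pg)A\ell$. The trace, which was bounded, increases by $E_p\ell\ge c'\theta^2$. This proves (a). ∎

## 8 Tuning curves with a single scale

We now allow any tuning width and any nonlinearity satisfying (F), and take
$$C(\psi)=\prod_{j=1}^k\cos^K\psi_j . \tag{10}$$
Each coordinate of $q$ is a sum of $K$ random signs, so the spectrum is binomial and $d=(K+1)^k$. The case $K=k=1$ is the ring. For large $K$, the covariance near zero is approximately $e^{-K|\psi|^2/2}$, and the tuning curves are irregular with many peaks.

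**Theorem 4.** *Let $C$ be given by Equation 10, with any $K\ge1$ and $k\le3$, and let $v=0$. For every $f$ satisfying (F), the network with global normalization is stable.*

Theorem 1 handles the phases. The amplitudes obey
$$\dot a=-a+Tu,\qquad u=a-E_pa .$$
Constants are eigenvectors with eigenvalue $-1$. It remains to show that $\operatorname{Var}_\pi a$ strictly decreases when $a$ is not constant. The difficulty is that $T$ is self-adjoint for $\pi$, while the normalization averages with $p$.

Define
$$\mu_n=E_nu(q_0),\qquad \sigma_n^2=\operatorname{Var}_{\pi_n}u,\qquad Q_n=\sigma_n^2-n\operatorname{Cov}_n(u(q_0),u(q_1)).$$
Since $u$ is even, $Q_1=0$. With $\mu=\sum\omega_n\mu_n$, Equation 5 gives
$$-\frac12\frac d{dt}\operatorname{Var}_\pi a=\langle u-\mu,u-Tu\rangle=\sum_n\omega_n\big[Q_n-(n-1)\mu_n(\mu_n-\mu)\big].$$
Grouping the terms in pairs, this equals
$$\sum_l\omega_lQ_l-\sum_{n<l}\omega_n\omega_lR_{nl}, \tag{11}$$
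where
$$R_{nl}=(n-1)(\mu_n-\mu_l)^2-(l-n)\mu_l(\mu_n-\mu_l).$$

The nonlinearity now enters only through the weights $\omega_n$. We can therefore treat all nonlinearities together by comparing $R_{nl}$ with $Q_l$.

**Lemma.** *Let $u$ be even with $E_pu=0$, let $1\le n<l$, and put*
$$\eta(t)^2=(1-t^2)^{-3/2}-1,\qquad \delta=\frac{l-n}{l(n+1)} .$$
*For every $K$ and $k\le3$,*
$$Q_l\ge(1-1/l)\sigma_l^2,\qquad|\mu_n-\mu_l|\le\eta(\delta)\sigma_l,\qquad|\mu_l|\le\eta(1/l)\sigma_l .$$

The proof is in Appendix C. We need two elementary bounds on $\eta$.

First, $\delta\le(1-1/l)/(n+1)\le1/2$, and $\eta(t)^2/t^2$ is increasing. Evaluating at $t=1/2$ gives $\eta(\delta)^2\le2.16\,\delta^2$.

Second, $\eta(t)^2\le\frac32t^2(1-t^2)^{-5/2}$. For $t=1/l\le1/2$ this gives
$$(l-1)^2\eta(1/l)^2\le\tfrac32\big[(1-t)(1+t)^5\big]^{-1/2}\le\tfrac32 .$$

Since $\sqrt{2.16\cdot1.5}=1.8$, the Lemma yields
$$R_{nl}\le\big[2.16(n-1)\delta^2+1.8\,\delta\big]\sigma_l^2\le\Big[2.16\frac{n-1}{(n+1)^2}+\frac{1.8}{n+1}\Big]Q_l .$$
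The last bracket is $0.9$ for $n=1$, is $0.84$ for $n=2$, and is at most $0.72$ for $n\ge3$. Equation 11 now gives
$$-\frac12\frac d{dt}\operatorname{Var}_\pi a\ \ge\ \frac1{10}\sum_l\omega_lQ_l\ \ge\ \frac1{20}\sum_{l\ge2}\omega_l\sigma_l^2 .$$
Each $\pi_l$ is positive on all of $S$, and $\omega_l>0$ for some $l\ge2$. The right side is thus positive unless $a$ is constant. ∎

For power-law neurons this also decides the stability of the unmodified framework.

**Corollary.** *For the spectra of Theorem 4, with $v=0$ and $f(z)=[z]_+^\alpha$, the unmodified network is stable for $1/2<\alpha<1$ and unstable for $\alpha>1$.*

Here $F$ is homogeneous of degree $\alpha$, so $\ell=\alpha$ is constant. The radial eigenvalue is $\alpha-1$. Modulo the radial direction, Equation 4 coincides with the normalized dynamics. ∎

## 9 Codes with several modules

Some restriction on the spectrum is needed in Theorem 4. Consider neurons that mix the features of $m$ grid modules. Each module has its own pair of angles and the six frequencies $\pm(1,0),\pm(0,1),\pm(1,1)$ in those angles. Let $p$ be uniform, so that $k=2m$ and $d=6m$.

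**Theorem 5.** *Let $f$ satisfy (F) with $c_2>0$, and let $v=0$. With or without global normalization, the Jacobian has an eigenvalue*
$$\lambda=\frac{c_2}{3c_1m}+O(m^{-3/2})$$
*of multiplicity at least $m-1$. For large $m$ the network is unstable, and it remains so after adding fewer than $m-1$ constant features.*

The condition $c_2>0$ holds for threshold-linear neurons of every tuning width.

Consider amplitude perturbations that are constant within each module and sum to zero. They have $E_pa=0$, so global normalization does not affect them. The operator $T$ commutes with the hexagonal symmetries of each module and with permutations of the modules. It therefore acts on this $(m-1)$-dimensional space as a scalar $1+\lambda$.

Write $C=\frac1m\sum_jC_j$. For uniform $\psi$, the $C_j$ are independent copies of
$$\tfrac13\big[\cos\psi_1+\cos\psi_2+\cos(\psi_1+\psi_2)\big],$$
whose first three moments are $0$, $1/6$ and $1/18$. Apply Equation 6 to $a=(1,-1,0,\dots,0)$. Expanding $\kappa$ to third order and using $\int|C|^s=O(m^{-s/2})$, we obtain
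$$1+\lambda=\frac{\frac12\int\kappa'(C)(C_1-C_2)^2}{m\int C\kappa(C)}=\frac{\frac{c_1}6+\frac{2c_2}{18m}+\frac{c_3}{12m}+O(m^{-3/2})}{\frac{c_1}6+\frac{c_2}{18m}+\frac{c_3}{12m}+O(m^{-3/2})}.$$
This is the stated formula.

With fewer than $m-1$ constant features, some nonzero $a$ in this space drives none of them to first order. Then $(a,b=0)$ is still an eigenvector with eigenvalue $\lambda$. ∎

The instability is a competition in which some modules grow at the expense of others. It shows that the linear dependence on $d$ in Theorem 2(b) cannot be improved in general.

## 10 Discussion

The regression is never told to make the manifold attracting. With Gaussian encoders it nevertheless enforces every additive relation between the phases, and Equation 7 gives the restoring force. What it leaves uncontrolled are the amplitudes. The cosine ring has no relative phases and only one amplitude, so it displays the failure but not the guarantee.

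The limitation found by Barak and Romani is general in this setting: sufficiently narrow threshold-linear tuning is unstable for every spectrum and velocity. There is also a general remedy, and normalization by frequency requires no knowledge of a phase diagram. Vectors with fixed Fourier amplitudes are already used to represent space within NEF [16]. Theorem 2(a) shows that, for integer frequencies, least squares followed by this normalization corrects their small errors transverse to the manifold.

How much feedback is needed depends on the code. One global signal suffices for static binomial codes in up to three dimensions, at any rank. A population mixing many grid modules can need a number of signals proportional to the number of modules, even with broad tuning.

All of these results are local, and they do not exclude other attractors. The proofs use Gaussian encoders and translation-invariant statistics. We do not claim that three is the largest dimension in Theorem 4. Outside the cases treated here, the amplitude stability of an unmodified static network must still be read from the $\lceil d/2\rceil$-dimensional block of Equation 4.

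## 11 Appendix A – Constant features

Let $\mathcal U$ be the space of untuned functions of $\phi$ that have bounded support and take finitely many values. With weights in $\mathcal U$, the vector field is $C^1$ near $\mathcal M$. We use one feature for each pair $\{q,-q\}$, and identify $b$ with an even function on $S$.

**Linearization.** For a given neuron, put
$$h(\psi)=\phi\cdot x(\psi),\qquad s=f(h)-Ef(Z),\qquad e=f'(h).$$
Write $\hat h(q)=\int he^{iq\cdot\psi}d\psi$, and likewise $\hat s$ and $\hat e$. Define the untuned functions
$$\beta_q=\operatorname{Re}\big[\hat s(q)\overline{\hat e(q)}\big],\qquad\beta'_q=\operatorname{Re}\big[\hat h(q)\overline{\hat e(q)}\big].$$

The decoder is $W_q=\sqrt{p(q)}\,\hat s(q)/\hat\kappa(q)$. At $x(0)$ the neuron has gain $e(0)$, and its input is perturbed by $\sum_q\overline{\hat h(q)}g(q)+\chi\cdot b$. Averaging over shifts and reflections of $h$ gives
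$$\dot g=A(Lg-g+\mathsf Bb),\qquad\dot b=-b+\mathsf Ca+\mathsf Db,$$
where
$$(\mathsf Bb)(q)=\frac{E[\beta_q\chi]\cdot b}{\hat\kappa(q)},\qquad\mathsf Ca=\sum_qE[\beta'_q\xi]\,a(q),\qquad\mathsf D=E[\hat e(0)\,\xi\chi^{\top}].$$

**Independence.** We claim that the $\beta_q$, one for each pair, are linearly independent. Suppose $\sum t_q\beta_q=0$ almost everywhere. By dominated convergence this also holds for every nonconstant $h$, and for every constant $h$ at which $f'$ is continuous.

If $0\in S$, constant inputs give $t_0(f(z)-Ef(Z))f'(z)=0$ for all but finitely many $z$. Hence $t_0=0$.

If some coefficient remains, take a longest $q$ with $t_q\ne0$, and let $h=R\cos(q\cdot\psi)$. Only integer multiples of $q$ occur in $s$ and $e$, so $\beta_q=0$ for every $R>0$. However,
$$\hat e(q)=\frac1{\pi R}\int_0^R\frac{z\,[f'(z)-f'(-z)]}{\sqrt{R^2-z^2}}\,dz .$$
The Abel transform is injective and $f'$ is not even, so this is nonzero for some $R$. For that $R$, $f$ is nondecreasing and nonconstant on $[-R,R]$, so $\hat s(q)>0$. This is a contradiction. The same argument, with $h$ in place of $s$, applies to the $\beta'_q$.

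**Choice of weights.** By independence, we can choose $\chi^0,\xi^0$ with components in $\mathcal U$ so that $\mathsf B=-L$ on amplitudes and $\mathsf C=I$. Let $\mathsf D^0$ be the resulting value of $\mathsf D$.

Next choose $\chi'$ whose components are orthogonal to all $\beta_q$ and $\beta'_q$, and to the components of $\hat e(0)\chi^0$ and $\hat e(0)\xi^0$. These are finitely many linear conditions on the infinite-dimensional space of functions in $\mathcal U$ supported where $\hat e(0)>0$. We can therefore also require $E[\hat e(0)\chi'\chi'^\top]=I$. Set
$$\chi=\chi^0+\chi',\qquad\xi=\Lambda\big[\xi^0-(\mathsf D^0+I)\chi'\big].$$
The linearized dynamics become
$$\dot g=A\big[L(g-b)-g\big],\qquad\dot b=-b+\Lambda(a-b).$$

In the variables $(g,b-a)$, the diagonal blocks are $-AH$ and $-\Lambda I+O(1)$, and the other blocks are bounded. As $\Lambda\to\infty$, $\lceil d/2\rceil$ eigenvalues have real parts tending to $-\infty$. The others tend to the eigenvalues of Equation 8. Exactly $k$ of these tend to zero, and the shifts already supply $k$ exact zeros. The network is thus stable for large $\Lambda$. ∎

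## 12 Appendix B – Estimates for narrow tuning

For $f(z)=[z-\theta]_+$ and $Z,Z'$ with correlation $\rho$, put
$$P(\rho)=\Pr(Z>\theta,Z'>\theta),\qquad M(\rho)=E[1_{Z>\theta}f(Z')],\qquad\kappa_0(\rho)=E[f(Z)f(Z')].$$
These functions are nonnegative and nondecreasing in $\rho$. We have $\kappa=\kappa_0-\kappa_0(0)$ and $\kappa'=P$. Since $zf'(z)=f(z)+\theta1_{z>\theta}$,
$$\ell(q)=1+\frac\theta{\hat\kappa(q)}\int[M(C)-M(0)]e^{iq\cdot\psi}d\psi .$$

**Relative sizes.** Let $0\le\rho<1$ and $\theta\ge1$. Write $Z=\theta+(s+t)/\theta$ and $Z'=\theta+(s-t)/\theta$. Given that both exceed $\theta$, the pair $(s,t)$ has density proportional to
$$\exp\Big(-\frac{2s+s^2/\theta^2}{1+\rho}-\frac{t^2}{\theta^2(1-\rho)}\Big),\qquad|t|<s .$$
Thus $E[t\mid s]=0$ and $E[t^2\mid s]\le s^2/3$.

The integral of the factor involving $t$ increases with $s$, while its ratio to $s$ decreases. Comparing likelihood ratios, the law of $s$ lies stochastically between the laws with densities proportional to $e^{-2s-s^2}$ and $se^{-s}$. Its first two moments are therefore bounded above and below by absolute positive constants. This gives
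$$\kappa_0\asymp\theta^{-2}P,\qquad M\asymp\theta^{-1}P. \tag{12}$$

**Localization.** Let $\epsilon=\theta^{-3/2}$, $U=\{\psi:1-C(\psi)\le\epsilon\}$ and $I_\theta=\int_U\kappa_0(C)$. We have
$$P(1-\epsilon)\le e^{-\theta^2/(2-\epsilon)}\le e^{-\theta^2/2-\sqrt\theta/4}.$$
Up to a constant, this bounds all three functions outside $U$, and also their values at $\rho=0$.

On a set of measure at least a constant times $\theta^{-k}$, we have $1-C\le\theta^{-2}$. There $P(C)\ge\Pr(Z>\theta)\Pr(Z>1)$. Hence $I_\theta$ is at least a constant times $\theta^{-k-3}e^{-\theta^2/2}$. The subtracted constants and the integrals outside $U$ are thus smaller than $I_\theta$ by more than any power of $\theta$.

**Conclusion.** On $U$ we have $|x(\psi)-x(0)|^2\le2\epsilon$, so $e^{iq\cdot\psi}=1+O(\sqrt\epsilon)$ for $q\in S$. Therefore $\hat\kappa(q)=I_\theta(1+O(\sqrt\epsilon))$, and Equation 12 gives $\ell(q)\asymp\theta^2$.

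For a unit $g\in V^\perp$, the vector $\delta y$ is orthogonal to $x(0)$ and to the tangent space of the compact submanifold $\mathcal M$. Hence $G=O(|x(\psi)-x(0)|^2)=O(\epsilon)$ on $U$. By Equations 3 and 12,
$$Tg(q)=I_\theta^{-1}\int_UP(C)\,G+O(\theta^2\epsilon^{3/2}).$$
The first term is real and independent of $q$, and $\theta^2\epsilon^{3/2}=\theta^{-1/4}$. This proves Equation 9. ∎

## 13 Appendix C – Proof of the Lemma

Both $p$ and the conditioned laws are products over the $k$ coordinates, so we first take $k=1$. Put
$$R=(l+1)K,\qquad R'=(n+1)K,\qquad B=lK,\qquad D=R-R' .$$
We write $(z)_s$ and $z^{\underline s}$ for rising and falling factorials.

Under $\pi_l$, the variable $j=(q+K)/2$ counts the plus signs among the first $K$ of $R$ signs with sum zero. Its orthogonal polynomials are the Hahn polynomials [17]:
$$H_s(j)={}_3F_2(-s,\,s-R-1,\,-j;\,-R/2,\,-K;\,1),\qquad0\le s\le K .$$
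They have parity $(-1)^s$ in $q$, and
$$E_{\pi_l}H_s^2=\frac{B^{\underline s}}{K^{\underline s}}\binom Rs^{-1}\frac{R+1-s}{R+1-2s}.$$

**The bound on $Q_l$.** For two blocks of $K$ signs,
$$E_l\big[j_1^{\underline s}\mid j_0\big]=\frac{K^{\underline s}}{B^{\underline s}}(R/2-j_0)^{\underline s}.$$
The conditional expectation is self-adjoint and does not raise degrees. Its eigenfunctions are therefore the $H_s$, with eigenvalues of modulus $K^{\underline s}/B^{\underline s}\le l^{-s}$.

In $k$ coordinates the eigenfunctions are products. An even function with zero mean under $\pi_l$ involves only products of total degree at least two. Hence $\operatorname{Cov}_l(u(q_0),u(q_1))\le l^{-2}\sigma_l^2$, which is the first claim.

**The bounds on the means.** We return to one coordinate. Under $\pi_n$,
$$E(-j)_t=\frac{(-K)_t(-R'/2)_t}{(-R')_t}.$$
Odd Hahn polynomials have mean zero. For even ones we use the terminating form of Watson's sum [18],
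$${}_3F_2(-2i,\,2i+2\alpha-1,\,\beta;\,\alpha,\,2\beta;\,1)=\frac{(1/2)_i(\alpha-\beta)_i}{(\alpha)_i(\beta+1/2)_i}.$$
With $\alpha=-R/2$ and $\beta=-R'/2$, the left side is $E_{\pi_n}H_{2i}$. For $1\le i\le K/2$ we obtain
$$\frac{(E_{\pi_n}H_{2i})^2}{E_{\pi_l}H_{2i}^2}=\frac{(1/2)_i}{i!}\,\frac{R+1-4i}{R+1-2i}\prod_{t=0}^{i-1}\frac{(K-2t)(K-2t-1)}{(B-2t)(B-2t-1)}\,\frac{R-2t-1}{R-2t}\,\frac{(D-2t)^2}{(R'-2t-1)^2}. \tag{13}$$

We compare each factor of the product with $\delta^2=(KD/BR')^2$, using $R'\ge2K$, $B\ge2K$, $K\le D\le B$ and $R\le3B$. For $t\ge1$, the ratio is at most
$$\frac{1-(2t+1)/K}{(1-(2t+1)/R')^2}\cdot\frac{1-2t/K}{1-(2t+1)/B}\cdot\frac{(1-2t/D)^2}{1-2t/B}\le1 .$$
For $t=0$ we include the prefactor $(R+1-4i)/(R+1-2i)\le(R-3)/(R-1)$. The ratio is then at most
$$\frac{1-1/K}{(1-1/R')^2}\cdot\frac{1-3/R}{1-1/B}\le1 .$$
So Equation 13 is at most $(1/2)_i\,\delta^{2i}/i!$. By Parseval's identity,
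$$E_{\pi_l}\big[(\pi_n/\pi_l)^2\big]\le\sum_{i\ge0}\frac{(1/2)_i}{i!}\delta^{2i}=(1-\delta^2)^{-1/2}.$$

For $p$ in place of $\pi_n$, let $R'\to\infty$ in Equation 13 with $R$ fixed. The last fraction tends to one, and each factor of the product is at most $K^2/B^2=l^{-2}$. The same bound follows with $1/l$ in place of $\delta$.

These second moments multiply over coordinates. For $k\le3$, the variances of $\pi_n/\pi_l$ and $p/\pi_l$ under $\pi_l$ are thus at most $\eta(\delta)^2$ and $\eta(1/l)^2$. The remaining two claims follow from the Cauchy–Schwarz inequality and $E_pu=0$. ∎

## 14 Appendix D – Finite networks

Suppose that $f$ is also $C^1$ with bounded derivative, and consider any of the networks shown above to be stable. Draw $N$ encoders, and let $\tilde r(\psi)$ be the tuning curves with their population mean subtracted. Choose $W$ to minimize
$$\int|x(\psi)-W\tilde r(\psi)|^2d\psi+\epsilon N\|W\|_F^2 .$$
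Let $K_N(y,y')$ be the empirical covariance of $f(\phi\cdot y)$ and $f(\phi\cdot y')$ across neurons, also viewed as an integral operator on $\mathcal M$. The decoded map is
$$F_N(y)=\int K_N(y,x(\psi))\big[(K_N+\epsilon)^{-1}x\big](\psi)\,d\psi .$$

By the uniform law of large numbers, $K_N$ and its derivative in $y$ converge almost surely, uniformly on compact sets. Hence the components of $F_N$ converge in $C^1$ near $\mathcal M$ to
$$\frac{\hat\kappa(q)}{\hat\kappa(q)+\epsilon}F_q .$$
The population averages used for normalization and constant features converge in the same way.

A compact, normally attracting invariant manifold persists under $C^1$-small perturbations of the vector field [19]. Therefore, for every sufficiently small $\epsilon>0$, almost surely all sufficiently large networks have an attracting invariant torus near $\mathcal M$ in feature space. This torus and its vector field approach the target as first $N\to\infty$ and then $\epsilon\to0$.
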